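# A short proof of the Curtis–Powell theorem on exchange algorithms

Claude

*Autonomous unpublished manuscript*

An exchange algorithm for approximating $f(x)$ by $\phi(x,\lambda_1,\dots,\lambda_n)$ repeatedly finds parameters $\mu_t$ that give the error a common modulus $\eta$, with prescribed signs, at points $x_0,\dots,x_n$. Curtis and Powell (1966) proved that, if $\eta$ is stationary with respect to two of the points, then the mixed second derivatives of $\eta$ and of every $\mu_t$ with respect to those points vanish. We obtain this theorem, and their other three, from one subtraction and the mean value theorem, without differentiating the defining equations. As in their paper, $\phi$ may be non-linear in the parameters, the necessary derivatives are assumed to exist, and a certain Jacobian must have an inverse with no zero in its first row. We also prove that maximizing $\eta$ one point at a time converges quadratically near a non-degenerate maximum.

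## 1. Introduction

Sections 2 to 4 give the notation, the idea and the hypotheses, and the whole proof is in Section 5. The main result of Curtis and Powell, their Theorem 4, is equation (9) below. Section 6 compares the proofs and derives the rate of convergence.

## 2. Notation

A *reference* is a vector $x=(x_0,\dots,x_n)$ of distinct points in the range of the approximation. Signs $s_i=\pm1$ are given, and the functions $\eta(x)$ and $\mu(x)=(\mu_1(x),\dots,\mu_n(x))$ satisfy

$$f(x_i)-\phi(x_i,\mu(x))=s_i\,\eta(x),\qquad i=0,1,\dots,n. \tag{1}$$

We collect them in the vector $z=(\eta,\mu_1,\dots,\mu_n)^T$.

Fix a reference $a$, which need not be optimal, and write $x=a+h$ and $|h|=\max_i|h_i|$. Let $D$ be the square matrix with elements

$$D_{i0}=s_i,\qquad D_{it}=\frac{\partial\phi}{\partial\lambda_t}(a_i,\mu(a)),\qquad i=0,\dots,n,\quad t=1,\dots,n. \tag{2}$$

Its inverse is called $E$. The $j$th column of $E$ is $E_j$, and the top element of that column is $\sigma_j=E_{0j}$. Primes denote derivatives with respect to the variable of the approximation.

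## 3. The basis of the proof

We keep the approximation belonging to $a$, and ask by how much it fails to satisfy (1) on the new reference $x$. Its error function is

$$e(u)=f(u)-\phi(u,\mu(a)),$$

and $e(a_i)=s_i\eta(a)$, so the failure in the $i$th equation is

$$r_i=e(x_i)-e(a_i). \tag{3}$$

*Each $r_i$ depends on only one point of the reference.* We show that, to leading order, the change in $z$ is a fixed linear combination of the $r_i$. Its leading terms therefore contain no product $h_jh_k$ with $j\ne k$.

## 4. Assumptions

We assume that

- (i) $f$ and $\phi$ are twice differentiable, so that their first derivatives are continuous,
- (ii) $z$ is twice differentiable near $a$,
- (iii) $D$ is non-singular, and
- (iv) the numbers $\sigma_j$ are non-zero.

These are the hypotheses of Curtis and Powell, who say "differentiable" and go on to use second derivatives. Section 6 confirms that nothing is lost by writing "twice". At an end-point of the range, derivatives are one-sided.

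## 5. The theorems

**Lemma.** *With $r=(r_0,\dots,r_n)^T$, as $x\to a$,*

$$z(x)-z(a)=\{E+o(1)\}\,r. \tag{4}$$

*Proof.* Subtracting (1) at $a$ from (1) at $x$ gives

$$r_i=s_i\{\eta(x)-\eta(a)\}+\phi(x_i,\mu(x))-\phi(x_i,\mu(a)). \tag{5}$$

By the mean value theorem in the parameters, (5) says that $r=M\{z(x)-z(a)\}$. Here $M$ is the matrix (2) with the derivatives in row $i$ evaluated at $x_i$ and at some point between $\mu(a)$ and $\mu(x)$. As $x\to a$ we have $M\to D$, and so $M^{-1}\to E$. ∎

**Theorem 1** (Theorems 1 and 2 of Curtis and Powell). *At the reference $a$,*

$$\frac{\partial z}{\partial x_j}=e'(a_j)\,E_j. \tag{6}$$

*In particular, if $\partial\eta/\partial x_j=0$, then $e'(a_j)=0$ and every $\partial\mu_t/\partial x_j$ is zero.*

*Proof.* Move only $x_j$ in (4), divide by $h_j$, and let $h_j\to0$. The top element of (6) is $\sigma_je'(a_j)$, and $\sigma_j\neq0$. ∎

**Theorem 2** (Theorems 3 and 4 of Curtis and Powell). *Let $J$ be any set of indices such that $\partial\eta/\partial x_j=0$ at $a$ for all $j\in J$. If only the points with indices in $J$ are moved, then*

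$$z(a+h)=z(a)+\tfrac12\sum_{j\in J}e''(a_j)\,h_j^2\,E_j+o(|h|^2). \tag{7}$$

*Hence, at $a$, for $j,k\in J$ and $t=1,\dots,n$,*

$$\frac{\partial^2\eta}{\partial x_j^2}=\sigma_j\,e''(a_j),\qquad \frac{\partial^2\mu_t}{\partial x_j^2}=E_{tj}\,e''(a_j), \tag{8}$$

$$\frac{\partial^2\eta}{\partial x_k\,\partial x_j}=\frac{\partial^2\mu_t}{\partial x_k\,\partial x_j}=0,\qquad j\ne k. \tag{9}$$

*Proof.* For $j\in J$ we have $e'(a_j)=0$, so $r_j=\frac12e''(a_j)h_j^2+o(h_j^2)$. The other $r_i$ are zero. Substitution in (4) gives (7). By the uniqueness of Taylor coefficients, the terms in $h_j^2$ give (8), and the absence of a term in $h_jh_k$ gives (9). ∎

## 6. Discussion of the theorems

The original proof is already short. It differentiates (1) to obtain one linear system, and differentiates again to obtain two more, for the pure and the mixed second derivatives. In each of the last two it identifies the terms that vanish and solves for the rest.

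Here the single relation (4) replaces all three systems. No derivative of $D$ or $E$ and no mixed derivative of $\phi$ is formed, so there are no terms to eliminate. Indeed, given that $e'(a_j)=0$ for $j\in J$, the derivation of (7) needs only (iii), the existence of the $e''(a_j)$, and the continuity of $z$ and of $\partial\phi/\partial\lambda$. The proof also shows the reason for (9): each equation of (1) contains just one point of the reference.

The ingredients are not new. Estimating the change in a solution by the inverse Jacobian times the old solution's residual is standard in implicit function theory; see Robinson (1980) for a general form. Measuring the current approximation against a fixed error function is classical for linear families, and, as I recall it, underlies the convergence analysis in Chapter 9 of Powell (1981). What is offered here is the observation that this estimate, with the separated residual (3), already contains all four theorems. Curtis and Powell attribute a special case of the last assertion of Theorem 1 to Murnaghan and Wrench (1959).

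The word "twice" in Section 4 costs nothing. Suppose that $\phi$ is twice differentiable, but that $f$ and $z$ are only known to be differentiable. The proofs of the Lemma and Theorem 1 still apply, at every reference $x$ near $a$. With $E_j(x)$ formed at that reference, they give

$$\frac{\partial z}{\partial x_j}(x)=\{f'(x_j)-\phi'(x_j,\mu(x))\}\,E_j(x). \tag{10}$$

If $f$ is twice differentiable, the right-hand side is differentiable, and (ii) follows. If it is not, (9) survives by a shortened form of the original argument. When only $x_k$ moves, Theorem 1 gives $\mu(x)-\mu(a)=o(h_k)$ and $e'(a_j)=0$. So (10) is $o(h_k)$, and the mixed derivative exists and is zero.

Curtis and Powell state, as a consequence of (9), that adjusting one point at a time is ultimately quadratically convergent. We give a proof, making a non-degeneracy condition explicit. For other exchange algorithms, quadratic convergence was proved by Veidinger (1960) in the linear case and by Ivashchuk (2013) for unisolvent families.

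**Corollary.** *Assume (i)–(iv). For each $j\in J$ let $a_j$ be an interior point of the range, with $\partial\eta/\partial x_j=0$ and $\partial^2\eta/\partial x_j^2<0$ at $a$. Hold the other points at their values in $a$. Then there are $K,\delta>0$, with $K\delta\le\frac12$, having the following property. If initially $|h|=\rho\le\delta$, and $\eta$ is maximized over $|x_j-a_j|\le\delta$ for each $j\in J$ in turn, then finally $|h|\le K\rho^2$.*

*Proof.* By (8) and (9),

$$\frac{\partial\eta}{\partial x_j}(a+h)=\sigma_je''(a_j)\,h_j+o(|h|),\qquad \sigma_je''(a_j)<0.$$

For small $\delta$ this derivative is negative on the face $h_j=\delta$ of the cube $|h|\le\delta$, and positive on the opposite face. The step in $x_j$ therefore ends at a reference $x=a+h$ where it vanishes.

Since $\sigma_j$ remains non-zero near $a$, (10) gives $f'(x_j)-\phi'(x_j,\mu(x))=0$. Expand this equation about $(a_j,\mu(a))$, using $\mu(x)-\mu(a)=O(|h|^2)$ from (7). The result is

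$$\{e''(a_j)+o(1)\}\,h_j=O(|h|^2).$$

Thus $|h_j|\le K|h|^2$ after the step, with $K$ independent of the small number $\delta$.

Choose $\delta$ so that also $K\delta\le\frac12$. Then $|h_j|\le\frac12|h|$, so either $h=0$ or its largest component is one that the step did not alter. Hence no step increases $|h|$, and each $h_j$ in turn is replaced by a number of modulus at most $K\rho^2$. ∎
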